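# ENTROPY NUMBERS AND THE DETERMINISTIC COMPLEXITY OF ALTERNATING DIRECTION METHODS FOR WEAKLY COUPLED MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study monotone variational inequalities in Hilbert spaces whose first block depends on the second through a bounded linear operator $G$. Splitting methods typically guarantee a gap of order $\|G\|/K$ after $K$ sweeps. We show that the norm can be replaced by the entropy number $e_K(G)$. For feasible sets contained in the unit balls, a proximal alternating direction method with a new correction step reaches Minty gap $8e_K(G)/K$ in $16K$ sweeps. For every $G$, no deterministic method guarantees less than $10^{-5}e_{5K}(G)/K$ in $K$ sweeps. In particular, the rate $1/K$ can be improved exactly when $G$ is compact. The correction solves a convex program whose size depends only on the iteration number, and its cost is not included in the count of sweeps. The upper bound extends to many blocks with a one-sided Lipschitz coupling and to shared linear constraints.

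**Key words:** *alternating direction method, weakly coupled variational inequality, entropy numbers, inscribed ellipsoids, lower complexity bounds*

**Mathematics Subject Classification:** *65K15, 49J40, 47B06, 90C60*

## 1 Introduction

Let $X$ and $Y$ be nonempty closed convex subsets of real Hilbert spaces $\mathcal X$ and $\mathcal Y$. Let $G:\mathcal Y\to\mathcal X$ be a nonzero bounded linear operator, and let $h:X\to\mathcal X$ and $g:X\times Y\to\mathcal Y$ be continuous. The weakly coupled variational inequality (VI) asks for $w^*\in W=X\times Y$ with

$$\langle F(w^*),u-w^*\rangle\ge0\quad\forall u\in W,\qquad F(x,y)=\begin{pmatrix}h(x)+Gy\\ g(x,y)\end{pmatrix}.\tag{1.1}$$

We suppose that $F$ is monotone on $W$, and we place no Lipschitz condition on $h$ or $g$. Accuracy is measured by the Minty gap

$$\operatorname{gap}(w)=\sup_{u\in W}\langle F(u),w-u\rangle,$$

which is nonnegative on $W$ and vanishes exactly at the solutions.

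Such couplings occur in two-person games and in domain decomposition [1, 2]. Xu and Han [22] considered (1.1) in finite dimensions, with an additional constraint $Ax+By=b$. Their proximal alternating direction method (PADM) performs a *sweep*, in which each player solves one proximal subproblem, followed by a correction. They asked which couplings can be treated in this way, and what happens in Hilbert spaces and with more than two blocks.

The standard estimate for splitting methods has order $1/K$, with a constant given by operator norms; see [3, 7, 13]. Recent decomposition methods depend only on the Lipschitz constants of the coupling [10, 12, 23]. The order $1/K$ is known to be optimal in several oracle models [12, 16, 21], but these lower bounds choose a worst coupling of a given norm. They leave open what is possible for the operator $G$ that one actually has. This matters in Hilbert spaces, where couplings through traces or integral operators are compact.

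We answer this question for every $G$. Consider all monotone problems (1.1) with $X$ and $Y$ contained in the unit balls. A *deterministic method with $K$ sweeps* is given $G,X,Y,h$. It adaptively selects at most $K$ points $x\in X$, receives the whole mapping $g(x,\cdot)$ for each, and returns a point of $W$. This covers alternating direction methods with arbitrary proximal operators, memory and corrections. Let $\mathcal E_K(G)$ be the infimum, over these methods, of the worst gap. Let the *entropy number* $e_k(G)$ be the infimum of all $r$ such that $2^k$ balls of radius $r$ cover the image of the unit ball under $G$.

**Theorem 1.1.** *For every nonzero bounded $G$ and every $K\ge1$,*

$$\mathcal E_{16K}(G)\le 8\,\frac{e_K(G)}{K},\qquad \mathcal E_K(G)\ge10^{-5}\,\frac{e_{5K}(G)}{K}.$$

Thus $\mathcal E_K(G)=o(1/K)$ if and only if $G$ is compact. If the singular values of $G$ have order $n^{-\alpha}$, the optimal rate is $K^{-1-\alpha}$, although $h$ and $g$ are nonlinear and need not be smooth.

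The upper bound uses a sweep of the type in [22] and a different correction. In effect, the correction treats the large singular directions of $G$ by cutting planes and the others by proximal steps, without locating either. Nesting the two techniques would multiply their costs, whereas here the costs add.

Several earlier ideas enter the proof. Separating halfspaces obtained from inexact proximal steps go back to Solodov and Svaiter [18]. Our correction regularizes the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh [19], which was applied to finite-dimensional fixed point problems in [8]. Its objective and constraints have the form used in confidence-weighted learning [4]. The stopping test is an accuracy certificate in the sense of [14]. The lower bound starts from a resisting oracle of Nemirovski–Yudin type [15]. In place of local convex smoothing [6], it uses a nonsymmetric smoothing that loses no factor depending on the dimension.

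Among related results, [17] combines the subgradient and ellipsoid methods, and [11] studies problems whose feasible set and Lipschitz condition involve different norms. In [9], matrix-vector products in bilinear games are saved by removing large directions from the matrix. There the separable parts are known and the work on them is not counted, while here the subproblems are what we count.

Section 2 describes the method for any number of blocks. Sections 3 and 4 contain its basic properties and its complexity. Section 5 proves the lower bound, Section 6 gives examples, and Section 7 concludes.

We write $\|v\|_C^2=\langle v,Cv\rangle$ and $\ln^+t=\max\{\ln t,0\}$. The singular values of $G$ are $s_n=\inf\{\|G-L\|:\operatorname{rank}L<n\}$, and $\bar s_n=(s_1\cdots s_n)^{1/n}$. We use two consequences of the spectral theorem.

* **(S1)** If exactly $n<\infty$ singular values exceed $\tau$, then $G^*G$ has orthonormal eigenvectors for $s_1^2,\dots,s_n^2$, and $G$ has norm at most $\tau$ on their orthogonal complement.
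* **(S2)** If $s_n>0$, there are $n$-dimensional subspaces on which the singular values of $G$ are arbitrarily close to $s_1,\dots,s_n$.

## 2 The Method

Let $W=W^1\times\dots\times W^N$ be a product of nonempty closed convex sets in $\mathcal H=\mathcal H^1\times\dots\times\mathcal H^N$. We consider the VI on $W$ for a mapping $F=(F^1,\dots,F^N):W\to\mathcal H$.

**Assumption:**

(1) $F$ is continuous and monotone on $W$.

(2) There is a bounded block diagonal operator $G=\operatorname{diag}(G^1,\dots,G^N)$ such that, for all $u,w\in W$,

$$\sum_{i=1}^N\|F^i(u)-F^i(u^1,\dots,u^i,w^{i+1},\dots,w^N)\|^2\le\|G(u-w)\|^2.\tag{2.1}$$

Condition (2.1) restricts only the dependence of each block on later blocks, and this dependence may be nonlinear. Problem (1.1) satisfies it with $\operatorname{diag}(0,G)$. That operator has the same singular values and entropy numbers as $G$, so we keep the same letter.

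Given $\varepsilon,\tau>0$ and $w_0\in\mathcal H$, put

$$M=\tau I+\tau^{-1}G^*G=\operatorname{diag}(M^1,\dots,M^N),\qquad\beta=\sqrt{\varepsilon/\tau}.$$

A *pair* $(w,C)$ consists of a point $w\in\mathcal H$ and a self-adjoint positive definite operator $C$ such that $C-I$ has finite rank. Define

$$\Phi(w,C)=\beta^{-2}\|w-w_0\|^2+\operatorname{tr}(C-I)-\ln\det C.$$

Since $t-1\ge\ln t$, we have $\Phi\ge0=\Phi(w_0,I)$.

**PADM with Ellipsoidal Correction:**

**Step 1.** Choose $\varepsilon,\tau,R>0$ and $w_0$. Put $C_0=I$ and $k=0$.

**Step 2 (sweep).** Let $\hat w_k$ be the projection of $w_k$ onto $W$ in the norm $\|\cdot\|_M$. For $i=1,\dots,N$ in turn, find $\tilde w_k^i\in W^i$ such that

$$\langle f_k^i+M^i(\tilde w_k^i-w_k^i),\,u^i-\tilde w_k^i\rangle\ge0\quad\forall u^i\in W^i,\tag{2.2}$$

where $f_k^i=F^i(\tilde w_k^1,\dots,\tilde w_k^i,\hat w_k^{i+1},\dots,\hat w_k^N)$. Set

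$$v_k=F(\tilde w_k)-f_k+M(w_k-\tilde w_k).$$

**Step 3 (test).** If there are weights $\alpha_0,\dots,\alpha_k\ge0$ with sum one such that

$$\sum_j\alpha_j\langle v_j,\tilde w_j-w_0\rangle+R\Big\|\sum_j\alpha_jv_j\Big\|\le\varepsilon,\tag{2.3}$$

stop and return $\bar w=\sum_j\alpha_j\tilde w_j$.

**Step 4 (correction).** Let $\Phi_{k+1}$ be the infimum of $\Phi$ over all pairs satisfying the cuts

$$\langle v_j,w_j-w\rangle\ge\beta\|v_j\|_C,\qquad j=0,\dots,k.\tag{2.4}$$

Find such a pair $(w_{k+1},C_{k+1})$ with $\Phi(w_{k+1},C_{k+1})\le\Phi_{k+1}+1/30$. Increase $k$ by one and return to Step 2.

**Remark 1:** Each subproblem (2.2) is continuous and strongly monotone, so it has a unique solution. The projection is computed block by block. For (1.1), we have $F(\tilde w_k)-f_k=(G(\tilde y_k-\hat y_k),0)$, so a sweep uses $g$ only through $g(\tilde x_k,\cdot)$.

**Remark 2:** The cuts say that the ellipsoid with center $w$ and shape $\beta C^{1/2}$ lies in all the halfspaces $\{u:\langle v_j,w_j-u\rangle\ge0\}$. The function $\Phi$ is twice the relative entropy of the Gaussian law $N(w,\beta^2C)$ with respect to $N(w_0,\beta^2I)$.

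**Remark 3:** By Lemma 3.2 below, Step 4 can be performed in the span of $v_0,\dots,v_k$. With $C=B^2$ and $B$ symmetric positive definite, it is a convex program in $(w,B)$ with $O((k+1)^2)$ variables. Its data are inner products of vectors already computed. It requires neither $F$ nor a decomposition of $G$.

**Remark 4:** We do not rely on the analysis in [22], because the second inequality of Lemma 3.2 there can fail. In the notation of that paper, take $X=Y=\mathbb R$, $h=0$, $g=-x$, $G=Q=1$, $A=B=0$ and $b=0$. For $\omega_k=(1,0,0)$ and $\omega^*=0$, the inequality reads $0\ge1/2$.

## 3 Contractive Properties

We first show that each sweep yields a deep cut. We then show that each correction raises the optimal value of $\Phi$ by a fixed amount.

**Lemma 3.1.** *For every $k$,*

$$\langle v_k,w_k-\tilde w_k\rangle\ge\tfrac12\|v_k\|_{M^{-1}}^2,\tag{3.1}$$

$$\langle v_k,\tilde w_k-u\rangle\ge\langle F(\tilde w_k),\tilde w_k-u\rangle\quad\forall u\in W.\tag{3.2}$$

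*Proof.* Summing (2.2) over $i$ gives (3.2). Put $d=w_k-\tilde w_k$. By $M\succeq\tau I$, condition (2.1) and the nonexpansiveness of the projection,

$$\|v_k-Md\|_{M^{-1}}^2\le\tau^{-1}\|G(\tilde w_k-\hat w_k)\|^2\le\|\tilde w_k-\hat w_k\|_M^2\le\|d\|_M^2.$$

Expanding the left side gives (3.1). □

**Lemma 3.2.** *Suppose that the test fails at iteration $k$. Then there is $u$ with $\|u-w_0\|\le R$ and*

$$\langle v_j,w_j-u\rangle>\varepsilon+\tfrac12\|v_j\|_{M^{-1}}^2,\qquad j=0,\dots,k.\tag{3.3}$$

*Moreover, $\Phi_{k+1}$ is finite. Its value is unchanged if we require $w\in w_0+E$ and $C=I$ on $E^\perp$, where $E=\operatorname{span}\{v_0,\dots,v_k\}$.*

*Proof.* The left side of (2.3) is the maximum of $\sum_j\alpha_j\langle v_j,\tilde w_j-u\rangle$ over the ball of radius $R$ about $w_0$ in $w_0+E$. By the minimax theorem, some $u$ in this ball satisfies $\langle v_j,\tilde w_j-u\rangle>\varepsilon$ for all $j\le k$. Adding (3.1) gives (3.3). Hence $(u,C)$ satisfies (2.4) if $C$ is a small multiple of the identity on $E$ and is the identity on $E^\perp$.

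Now let $(w,C)$ satisfy (2.4). Choose a finite-dimensional space $E'\perp E$ such that $E\oplus E'$ contains the range of $C-I$. Let $C_{11}$ and $C_{22}$ be the diagonal blocks of $C$ on $E$ and $E'$. Project $w$ onto $w_0+E$, and replace $C$ by $C_{11}$ extended by the identity. Neither side of (2.4) changes. The value of $\Phi$ does not increase, because $\det C\le\det C_{11}\det C_{22}$ and $\operatorname{tr}(C_{22}-I)\ge\ln\det C_{22}$. □

The next result is a dimension-free counterpart of the volume reduction in [19]. We set $\Phi_0=0$.

**Theorem 3.3.** *If the test fails at iteration $k$, then $\Phi_{k+1}\ge\Phi_k+1/5$.*

*Proof.* Write $(w,C)=(w_k,C_k)$, and let $(w',C')$ be any pair satisfying the cuts $0,\dots,k$. We work in a finite-dimensional space containing $v_0,\dots,v_k$, the vectors $w-w_0$ and $w'-w_0$, and the ranges of $C-I$ and $C'-I$. Operators on it are extended by the identity.

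By simultaneous diagonalization, there are an invertible $S$ and a positive diagonal $A$ such that

$$C=SA^{-1}S^T,\qquad C'=SAS^T.$$

The matrix $\Gamma=SS^T$ satisfies

$$\|v\|_\Gamma^2\le\|v\|_C\|v\|_{C'},\qquad 2\Gamma\preceq C+C',\qquad(\det\Gamma)^2=\det C\det C'.\tag{3.4}$$

Put $d=(w-w')/\beta$ and define

$$w''=\tfrac12(w+w'),\qquad C''=\tfrac78\Gamma+\tfrac1{16}(C+C')+\tfrac3{16}dd^T.$$

We claim that $(w'',C'')$ satisfies each cut $j<k$. Let $r=\langle v_j,w_j-w\rangle/\beta$ and $r'=\langle v_j,w_j-w'\rangle/\beta$. Then $r\ge\|v_j\|_C$, $r'\ge\|v_j\|_{C'}$ and $\langle v_j,d\rangle=r'-r$. Therefore

$$\|v_j\|_{C''}^2\le\tfrac78rr'+\tfrac1{16}(r^2+r'^2)+\tfrac3{16}(r-r')^2=\Big(\frac{r+r'}2\Big)^2,$$

which proves the claim. Hence $\Phi_k\le\Phi(w'',C'')$.

For the first two terms of $\Phi$, we have

$$\frac{\|w''-w_0\|^2}{\beta^2}=\frac{\|w-w_0\|^2+\|w'-w_0\|^2}{2\beta^2}-\frac{\|d\|^2}4,\qquad \operatorname{tr}C''\le\frac{\operatorname{tr}(C+C')}2+\frac{3\|d\|^2}{16}.\tag{3.5}$$

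For the determinant, write $C''=S(I+P)S^T$, where

$$P=\tfrac1{16}(A+A^{-1}-2I)+\tfrac3{16}(S^{-1}d)(S^{-1}d)^T\succeq0.$$

By (3.3), $v_k\ne0$. Let $z=S^Tv_k/\|S^Tv_k\|$ and $a=z^TAz$. Cut $k$ for $(w',C')$ states that $\langle v_k,d\rangle\ge\|v_k\|_{C'}$, that is, $z^TS^{-1}d\ge\sqrt a$. Also $z^TA^{-1}z\ge1/a$. Thus

$$\det(I+P)\ge1+z^TPz\ge1+\tfrac1{16}\Big(4a+\frac1a-2\Big)\ge\frac98.\tag{3.6}$$

Combining (3.4)–(3.6), we obtain

$$\Phi_k\le\tfrac12\Phi(w,C)+\tfrac12\Phi(w',C')-\ln\tfrac98.$$

Since $\Phi(w,C)\le\Phi_k+1/30$ and $2\ln(9/8)-1/30>1/5$, it follows that $\Phi(w',C')\ge\Phi_k+1/5$. Taking the infimum over $(w',C')$ proves the theorem. □

## 4 Convergence

The Assumption of Section 2 is in force throughout this section.

**Theorem 4.1.** *The method stops after at most*

$$1+\frac{5\tau R^2}{\varepsilon}+10\sum_{n\ge1}\ln^+\frac{s_n}{\tau}\tag{4.1}$$

*sweeps, whenever this number is finite. Its output lies in $W$ and satisfies*

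$$\langle F(u),\bar w-u\rangle\le\varepsilon\quad\text{for all }u\in W\text{ with }\|u-w_0\|\le R.\tag{4.2}$$

*Proof.* First suppose that only finitely many singular values, say $s_1,\dots,s_n$, exceed $\tau$. Let $C$ have eigenvalue $\tau^2/s_i^2$ on the $i$th eigenvector in (S1), and let it be the identity on their orthogonal complement. Then

$$C\preceq2\tau M^{-1},\qquad\operatorname{tr}(C-I)-\ln\det C\le2\sum_i\ln^+(s_i/\tau).\tag{4.3}$$

Suppose that the test fails in each of the first $K$ iterations, and take $u$ from Lemma 3.2 with $k=K-1$. For $j<K$,

$$\langle v_j,w_j-u\rangle>\varepsilon+\frac{\|v_j\|_C^2}{4\tau}\ge\beta\|v_j\|_C.$$

So $(u,C)$ satisfies all these cuts. By Theorem 3.3,

$$\frac K5\le\Phi_K\le\Phi(u,C)\le\frac{\tau R^2}{\varepsilon}+2\sum_i\ln^+\frac{s_i}\tau,$$

which gives (4.1).

If infinitely many singular values exceed $\tau$ and (4.1) is finite, then $s_i\downarrow\tau$ and every $s_i^2$ is an eigenvalue of $G^*G$. The same definition of $C$ gives $C\preceq2\tau M^{-1}$. Keeping only its first $n$ eigenvalues below one gives operators that converge to $C$ in norm. They satisfy the second inequality of (4.3), and for large $n$ they satisfy the $K$ strict cuts. Hence the same bound holds.

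Finally, for $u$ as in (4.2), monotonicity, (3.2) and (2.3) give

$$\langle F(u),\bar w-u\rangle\le\sum_j\alpha_j\langle F(\tilde w_j),\tilde w_j-u\rangle\le\sum_j\alpha_j\langle v_j,\tilde w_j-u\rangle\le\varepsilon.\tag{4.4}$$

□

To choose $\tau$, let $L_G(\delta)$ be the least positive integer $L$ such that

$$n+n\ln\frac{\bar s_n}{n\delta}\le L\quad\text{for all }n\ge1.\tag{4.5}$$

We will use the elementary inequality

$$n+n\ln(t/n)\le t\qquad(t>0).\tag{4.6}$$

It shows in particular that $L_G(\delta)\le1+\|G\|/\delta$.

**Corollary 4.2.** *Let $\delta=\varepsilon/R^2$, let $L\ge L_G(\delta)$ be an integer, and take $\tau=L\delta$. Then $\sum_n\ln^+(s_n/\tau)\le L$, and the method stops within $16L$ sweeps. Without knowledge of the singular values, (4.2) can be reached within $64L_G(\delta)$ sweeps.*

*Proof.* Taking $n=L$ in (4.5) gives $s_L\le\bar s_L\le\tau$. Hence the number $n$ of singular values above $\tau$ is less than $L$. If $n\ge1$, then

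$$\sum_i\ln^+\frac{s_i}\tau=n\ln\frac{\bar s_n}{L\delta}\le n\ln\frac{\bar s_n}{n\delta}\le L.$$

So (4.1) is at most $1+15L\le16L$. For the last claim, try $L=1,2,4,\dots$, allowing $16L$ sweeps in each trial. □

The following lemma is the estimate of Gordon, König and Schütt [5]. We include its short proof, which also covers noncompact operators.

**Lemma 4.3.** *Let $G\neq0$, $k\ge1$ and $\sigma_k=\sup_n2^{-k/n}\bar s_n$. Then $\sigma_k\le e_k(G)\le6\sigma_k$.*

*Proof.* By (S2), the image of the unit ball contains $n$-dimensional ellipsoids with semiaxes arbitrarily close to $s_1,\dots,s_n$. Comparing volumes gives $2^ke_k(G)^n\ge\bar s_n^{\,n}$, which is the first inequality.

Put $\rho=2\sigma_k$, so that $s_k\le\rho$. Let $n$ be the number of singular values above $\rho$. If $n=0$, then $e_k(G)\le\rho$. Otherwise, by (S1), the image of the unit ball lies within distance $\rho$ of an ellipsoid with semiaxes $s_1,\dots,s_n$. Take a maximal $2\rho$-separated subset of this ellipsoid. The open $n$-dimensional balls of radius $\rho$ about its points are disjoint and lie in the doubled ellipsoid. So the subset has at most $(2\bar s_n/\rho)^n\le2^k$ points, and $e_k(G)\le3\rho$. □

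**Theorem 4.4.** *Let $G\ne0$ and $K\ge1$, and let $W$ lie in the ball of radius $R$ about $w_0$. With $\tau=4e_K(G)$ and $\varepsilon=\tau R^2/K$, the method stops within $16K$ sweeps and*

$$\operatorname{gap}(\bar w)\le\frac{4R^2e_K(G)}K.$$

*Proof.* Put $\delta=4e_K(G)/K$. By Lemma 4.3 and (4.6),

$$n+n\ln\frac{\bar s_n}{n\delta}\le K\ln2+n+n\ln\frac K{4n}\le K\ln2+\frac K4\le K.$$

Hence $L_G(\delta)\le K$, and Corollary 4.2 applies with $L=K$. □

Taking $w_0=0$ and $R^2=2$ proves the first inequality of Theorem 1.1. Restarting gives stronger measures of accuracy.

**Corollary 4.5.**

(1) *Let $F$ be $\mu$-strongly monotone, with solution $w^*$ and $\|w_0-w^*\|\le R$. Then $16mL_G(\mu/4)$ sweeps suffice to find a point within $2^{-m}R$ of $w^*$.*

(2) *Let $W$ lie in the ball of radius $R$ about $w_0$. A point $\tilde w\in W$ with $\sup_{u\in W}\langle F(\tilde w),\tilde w-u\rangle\le\varepsilon$ can be found within*

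$$1+16\,L_G\Big(\frac\varepsilon{16R^2}\Big)\Big\lceil\log_2\Big(4+\frac{16\|G\|R^2}\varepsilon\Big)\Big\rceil$$

*sweeps.*

*Proof.* (1) Take $\varepsilon=\mu R^2/4$. We have $\langle F(\tilde w_j),\tilde w_j-w^*\rangle\ge\mu\|\tilde w_j-w^*\|^2$. So (4.4) and convexity give $\|\bar w-w^*\|\le R/2$. Restart from $\bar w$ with radius $R/2$, and repeat.

(2) Let $\mu=\varepsilon/(4R^2)$. The mapping $F_\mu(w)=F(w)+\mu(w-w_0)$ satisfies (2.1) with the same $G$. Let $w_\mu$ solve its VI. Put $\tau=\|G\|+\mu$ and $m=\lceil\log_2(4\tau/\mu)\rceil$. Part (1) gives a point $w$ with $\|w-w_\mu\|\le\mu R/(4\tau)$.

Perform one more sweep for $F_\mu$ from $w$, with parameter $\tau$, obtaining $\tilde w$ and $v$. Since $M\preceq2\tau I$, Lemma 3.1 gives

$$\frac{\|v\|^2}{4\tau}\le\langle v,w-\tilde w\rangle\le\langle v,w-w_\mu\rangle.$$

Hence $\|v\|\le\mu R$. By (3.2), for every $u\in W$,

$$\langle F(\tilde w),\tilde w-u\rangle\le\langle v-\mu(\tilde w-w_0),\tilde w-u\rangle\le4\mu R^2=\varepsilon.\qquad\square$$

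If $F^i$ is the gradient of player $i$'s cost with respect to that player's own variable, the point in part (2) is an $\varepsilon$-Nash equilibrium.

## 5 Lower Bounds

We return to problem (1.1). The first step turns a list of affine functions into a cocoercive mapping. At each point, this mapping ignores any tail of the list that is dominated there by earlier functions.

Let $a_1,\dots,a_m$ be affine functions on $\mathbb R^n$, with weights $p_1\ge\dots\ge p_m>0$. For $\xi\in\mathbb R^n$ and $\theta$ in the unit simplex of $\mathbb R^m$, put

$$b_k(\xi,\theta)=a_k(\xi)+p_k\sum_{l>k}\theta_l.$$

We call $\theta$ *balanced at $\xi$* if it is supported on the indices maximizing $b_k(\xi,\theta)$.

**Lemma 5.1.** *At each $\xi$ there is a unique balanced vector $\theta(\xi)$. The mapping $T(\xi)=\sum_k\theta_k(\xi)\nabla a_k$ has the following properties.*

(1) *If $a_k(\xi)\le\max_{l\le j}a_l(\xi)$ for all $k>j$, then $T(\xi)$ equals the value obtained from the list $a_1,\dots,a_j$.*

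(2) *If $a_k(\xi)+p_k\le a_m(\xi)$ for all $k<m$, then $T(\xi)=\nabla a_m$.*

(3) *Suppose that each $a_k$ depends on a single coordinate $i(k)$, and that $\sum_{k:\,i(k)=i}\|\nabla a_k\|^2/p_k\le1$ for every $i$. Then*

$$\langle T(\xi)-T(\xi'),\xi-\xi'\rangle\ge\tfrac12\|T(\xi)-T(\xi')\|^2.\tag{5.1}$$

*Proof.* A vector $\theta$ is balanced exactly when $\langle b(\xi,\theta),\theta'-\theta\rangle\le0$ for all $\theta'$ in the simplex. This is a continuous VI on a compact convex set, so it has a solution.

Let $\theta$ and $\theta'$ be balanced at $\xi$ and $\xi'$. Put $d=\theta-\theta'$ and $D_k=\sum_{l\le k}d_l$, so that $D_0=D_m=0$ and $\sum_{l>k}d_l=-D_k$. Adding the two inequalities gives

$$\Big\langle\sum_kd_k\nabla a_k,\xi-\xi'\Big\rangle\ge\sum_kp_kd_kD_k=\frac12\sum_kp_k(d_k^2+D_k^2-D_{k-1}^2)\ge\frac12\sum_kp_kd_k^2.\tag{5.2}$$

The last step uses summation by parts and the monotonicity of the weights. Taking $\xi=\xi'$ proves uniqueness.

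Under the hypothesis of (3), the Cauchy–Schwarz inequality in each coordinate gives $\|\sum_kd_k\nabla a_k\|^2\le\sum_kp_kd_k^2$. Together with (5.2), this proves (5.1).

For (1), extend the balanced vector of the shorter list by zeros. Then $b_k=a_k$ for $k>j$, while $b_l\ge a_l$ for $l\le j$. So the extended vector is balanced. Under the hypothesis of (2), the last vertex of the simplex is balanced. □

**Theorem 5.2.** *For all $K,n\ge1$,*

$$\mathcal E_K(G)\ge\varepsilon:=\frac{25^{-K/n}\,\bar s_n}{625\,n}.$$

*Proof.* Assume $s_n>0$, since otherwise there is nothing to prove. By (S2) and the continuity of the bound in $s_1,\dots,s_n$, it suffices to treat the case $G\psi_i=s_i\phi_i$ for orthonormal systems $(\phi_i)_{i\le n}$ and $(\psi_i)_{i\le n}$.

*The problems.* Let $X$ and $Y$ be the unit balls of the spans of $(\phi_i)$ and $(\psi_i)$. Use coordinates

$$x=\sum_is_i^{-1/2}\xi_i\phi_i,\qquad y=-\sum_is_i^{-1/2}\eta_i\psi_i.$$

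For a mapping $T$ satisfying (5.1), define

$$h(x)=\sum_is_i^{1/2}\xi_i\phi_i,\qquad g(x,y)=-\sum_is_i^{1/2}\big(\eta-\xi+T(\xi)\big)_i\psi_i.$$

If $w$ and $\bar w$ have coordinates $(\xi,\eta)$ and $(\bar\xi,\bar\eta)$, then

$$\langle F(w),\bar w-w\rangle=\langle\xi-\eta,\bar\xi-\xi\rangle+\langle\eta-\xi+T(\xi),\bar\eta-\eta\rangle.\tag{5.3}$$

Write $\Delta$ for the difference of a quantity at two points. By (5.1),

$$\langle\Delta F,\Delta w\rangle=\|\Delta\eta-\Delta\xi\|^2+\langle\Delta T,\Delta\eta\rangle\ge\|\Delta\eta-\Delta\xi\|^2+\langle\Delta T,\Delta\eta-\Delta\xi\rangle+\tfrac12\|\Delta T\|^2\ge0.$$

Thus $F$ is continuous and monotone. The data $X,Y,h$ do not depend on $T$, and a sweep reveals only the value of $T$ at one query point.

*The adversary.* Put

$$t_i=\max\Big\{0,\Big\lfloor\log_{25}\frac{s_i}{25n\varepsilon}\Big\rfloor\Big\},\qquad\ell_t=4\cdot5^t\sqrt\varepsilon,\qquad\gamma_t=\tfrac14\Big(\frac52\Big)^t\sqrt\varepsilon.$$

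The choice of $\varepsilon$ gives

$$\sum_it_i\ge\sum_i\log_{25}\frac{s_i}{625n\varepsilon}=K.$$

In particular, $t_1=\max_it_i\ge1$. By appending dummy queries, we may assume that the method makes exactly $\sum_it_i$ queries.

We maintain a center $u\in\mathbb R^n$, initially zero, and a list of affine functions, initially empty. The construction runs through stages $t=t_1,t_1-1,\dots,1$. To *close* coordinate $i$ in stage $t$ means to append the two functions

$$\xi\mapsto\pm\gamma_t(\xi_i-u_i)-\tfrac12\gamma_t\ell_t,$$

using the current value of $u_i$. Each receives the weight $\gamma_t\ell_t/4$.

At the start of stage $t$, close all coordinates with $t_i<t$ and declare the others open. At each query $q$, do the following:

1. Select an open coordinate $i$ with the largest $|q_i-u_i|$.
2. Move $u_i$ by $\ell_t$ away from $q_i$, and close $i$.
3. Answer with the value at $q$ of the mapping defined by the current list.

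The stage ends when no open coordinate remains. Denote the center at that moment by $u^t$.

After stage 1, let $(\bar\xi,\bar\eta)$ be the output. In a final stage 0, move $u_1$ by $\ell_0$ away from $\bar\eta_1$ and call the resulting center $u^0$. Append the single function

$$a_m(\xi)=\operatorname{sign}(\bar\eta_1-u_1^0)\,\gamma_0(\xi_1-u_1^0),$$

with weight $\gamma_0\ell_0/4$. Let $T$ be defined by the complete list.

The weights are nonincreasing. Each coordinate carries at most two functions per stage, and each function of stage $t$ has $\|\nabla a_k\|^2/p_k=2^{-t}/4$. Hence Lemma 5.1(3) applies. We also have

$$\|u^r-u^t\|_\infty\le\sum_{j<t}\ell_j\le\ell_t/4\qquad(0\le r<t).\tag{5.4}$$

*The answers agree with $T$.* Let $q$ be a query of stage $t$ at which coordinate $i$ was selected, and put $\rho=\|q-u^t\|_\infty$. Then $\rho\ge|q_i-u_i^t|\ge\ell_t$. By the selection rule, every coordinate $j$ that remained open satisfies $|q_j-u_j^t|\le|q_i-u_i^t|$.

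So $\rho$ is attained at a coordinate that was closed when the answer was given. The list at that time therefore contained a function with value

$$\gamma_t(\rho-\ell_t/2)\ge\gamma_t\rho/2$$

at $q$. No function of stage $t$ has a larger value at $q$. By (5.4), each function of a later stage has value at most

$$\gamma_{t-1}(\rho+\ell_t/4)\le\tfrac25\gamma_t\cdot\tfrac54\rho=\gamma_t\rho/2.$$

By Lemma 5.1(1), the answer equals $T(q)$. Consequently, the method produces the output $(\bar\xi,\bar\eta)$ on the problem defined by $T$.

*The gap.* If $t_i=0$, then $u_i^0=0$. Otherwise,

$$|u_i^0|\le\tfrac54\ell_{t_i}=5^{t_i+1}\sqrt\varepsilon\le\sqrt{s_i/n}.$$

So the point with $\xi=\eta=u^0$ lies in $W$. For a function $a_k$ of stage $t\ge1$, (5.4) gives

$$a_k(u^0)+p_k\le\gamma_t\ell_t\big(\tfrac14-\tfrac12+\tfrac14\big)=0=a_m(u^0).$$

By Lemma 5.1(2), $T(u^0)=\nabla a_m$. Now (5.3) shows that the gap of the output is at least

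$$\langle T(u^0),\bar\eta-u^0\rangle\ge\gamma_0\ell_0=\varepsilon.\qquad\square$$

*Proof of Theorem 1.1.* Only the second inequality remains. For $n\le K$, Theorem 5.2 gives $2^{-5K/n}\bar s_n\le625K\,\mathcal E_K(G)$. For $n>K$, the same theorem with index $K$ gives

$$2^{-5K/n}\bar s_n\le\bar s_K\le25\cdot625K\,\mathcal E_K(G).$$

By Lemma 4.3, $e_{5K}(G)\le6\cdot25\cdot625K\,\mathcal E_K(G)\le10^5K\,\mathcal E_K(G)$. □

## 6 Examples

**Example 1 (rates).** Theorem 1.1 and Lemma 4.3 give the following orders as $K\to\infty$.

| Coupling | $\mathcal E_K(G)$ |
|---|---|
| $G$ not compact | $\Theta(K^{-1})$ |
| $s_n=\Theta(n^{-\alpha})$, $\alpha>0$ | $\Theta(K^{-1-\alpha})$ |
| $s_n=\exp(-\Theta(n))$ | $\exp(-\Theta(\sqrt K))$ |
| $\operatorname{rank}G=r$ | $\exp(-\Theta(K/r))$ |

In the second case, Corollary 4.5 halves the distance bound for a $\mu$-strongly monotone problem in $O(1+\mu^{-1/(1+\alpha)})$ sweeps. The estimate based on the norm alone is $O(1+\mu^{-1})$.

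**Example 2 (domain decomposition).** Let two bounded smooth domains in $\mathbb R^d$, $d\ge2$, meet along a smooth compact hypersurface $\Sigma$. Take $\mathcal X$ and $\mathcal Y$ to be their $H^1$ spaces, with the interface coupling $\langle x,Gy\rangle=-\int_\Sigma xy$; compare [1].

The traces lie in $H^{1/2}(\Sigma)$. By Weyl's law, the embedding of this space into $L^2(\Sigma)$ has singular values of order $n^{-1/(2d-2)}$. Hence $s_n=O(n^{-1/(d-1)})$. For every continuous monotone problem (1.1) with this coupling and bounded $W$, the method has gap $O(K^{-2})$ when $d=2$ and $O(K^{-3/2})$ when $d=3$.

**Example 3 (shared constraints).** Add $r$ linear constraints $Ax+By=b$ to (1.1), as in [22], and keep the assumption that $F$ is monotone on $X\times Y$. Treat the multiplier as a third block. The mapping

$$(x,y,\lambda)\mapsto\big(h(x)+Gy-A^*\lambda,\ g(x,y)-B^*\lambda,\ Ax+By-b\big)$$

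is monotone. It satisfies (2.1) with $G^1=0$, $G^2=\sqrt2\,G$ and $G^3=(2AA^*+BB^*)^{1/2}$. The third block contributes at most $10r\ln^+(\|G^3\|/\tau)$ sweeps to (4.1).

Let $X$ and $Y$ lie in the unit balls, and take $w_0=0$ and $R^2=2+\rho^2$ with $\rho>0$. Maximizing (4.2) over $\|\lambda\|\le\rho$ gives

$$\langle F(u),(\bar x,\bar y)-u\rangle+\rho\|A\bar x+B\bar y-b\|\le\varepsilon$$

for every $u\in X\times Y$ satisfying the shared constraints.

**Example 4 (bilinear saddle problems).** Consider the problem class of [3],

$$\min_x\max_y\ \mathcal L(x,y)=p(x)+\langle x,Gy\rangle-q(y),$$

where $p$ and $q$ are proper, closed and convex, with domains in the unit balls. Here ordinary proximal mappings suffice.

**Theorem 6.1.** *Let $K\ge1$.*

(1) *Duality gap $8e_K(G)/K$ can be reached in at most $26K$ sweeps. Each sweep uses one proximal mapping of each of $p$ and $q$, and two products with each of $G$ and $G^*$.*

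(2) *Let a deterministic method know $G$. In each of $K$ sweeps, let it minimize $p$ plus a strongly convex quadratic of its choice, and then do the same for $q$. Its worst duality gap is at least $s_{4K+2}/(2K+1)$.*

*In particular, $K^{-1-\alpha}$ is the optimal deterministic rate for this class when $s_n=\Theta(n^{-\alpha})$.*

*Proof.* (1) Put $J(x,y)=(Gy,-G^*x)$ and $\varphi(x,y)=p(x)+q(y)$. Replace Step 2 by the forward-backward step of [20]:

$$\tilde w_k=\operatorname{prox}_{\varphi/\tau}(w_k-\tau^{-1}Jw_k),\qquad v_k=(\tau I-J)(w_k-\tilde w_k).$$

Let $M=\tau I+\tau^{-1}J^*J$. Since $J$ is skew-adjoint,

$$\|v_k\|_{M^{-1}}^2=\tau\|w_k-\tilde w_k\|^2=\langle v_k,w_k-\tilde w_k\rangle.$$

So (3.1) holds, and this is the only property of the sweep used to prove (4.1). The singular values of $J$ are those of $G$, each repeated twice. With $w_0=0$, $R^2=2$ and the parameters of Theorem 4.4, the method therefore stops within $1+25K$ sweeps.

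Moreover, $v_k\in J\tilde w_k+\partial\varphi(\tilde w_k)$. For $u=(x,y)$ in the domain of $\varphi$, this gives

$$\mathcal L(\tilde x_k,y)-\mathcal L(x,\tilde y_k)\le\langle v_k,\tilde w_k-u\rangle.$$

Convexity and (2.3) now bound the duality gap of $\bar w$ by $\varepsilon=8e_K(G)/K$.

(2) We use a chain of the type in [21]. Let $n=4K+2$, and assume $s_n>0$. Choose coordinates as in the proof of Theorem 5.2, with the sign of $y$ reversed, so that $\langle x,Gy\rangle=\langle\xi,\eta\rangle$. For orthonormal $c_1,\dots,c_{2K+1}\in\mathbb R^n$ and $a^2=s_n/(2K+1)$, let $p$ and $q$ be the indicator functions of

$$X=\Big\{ac_1+a\sum_{j=1}^Kt_j(c_{2j}+c_{2j+1}):|t_j|\le1\Big\},\qquad Y=\Big\{a\sum_{j=1}^Kr_j(c_{2j-1}-c_{2j}):|r_j|\le1\Big\}.$$

In the original variables, both sets lie in the unit balls.

Just before the $k$th of the $2K$ minimizations, choose $c_k$ orthogonal to the earlier $c_j$ and to the gradients of all earlier quadratics at the returned minimizers. Answer using only those generators of the set that involve $c_1,\dots,c_k$ alone. The generator involving both $c_k$ and $c_{k+1}$ belongs to the other set. Every omitted generator will therefore be orthogonal to the gradient at the answer, so the answer is also the minimizer over the complete set.

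After the output $(\bar\xi,\bar\eta)$ is given, choose $c_{2K+1}$ by the same rule and also orthogonal to $\bar\xi$. This imposes at most $4K+1$ linear conditions, so it is possible.

An infeasible output has infinite gap. On $X\times Y$ we have

$$\langle\xi,\eta\rangle=a^2\sum_{j=1}^Kr_j(t_{j-1}-t_j),\qquad t_0=1.$$

A feasible $\bar\xi$ has $t_K=0$, so $\max_{\eta\in Y}\langle\bar\xi,\eta\rangle\ge a^2$. Taking all $t_j=1$ shows that $\min_{\xi\in X}\langle\xi,\bar\eta\rangle\le0$. The duality gap is thus at least $a^2$. □

## 7 Conclusions

For two-block weakly coupled monotone VIs on bounded sets, the entropy numbers of the coupling determine the best Minty gap that a deterministic method can guarantee, up to absolute constants in the gap and in the number of sweeps. A proximal alternating sweep with an ellipsoidal correction attains this order. The same method works in Hilbert spaces, with any number of blocks, under the one-sided condition (2.1). This gives a quantitative answer to the questions in [22].

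Our lower bounds concern deterministic methods and two blocks, and we do not know whether randomization helps. The bound for the stronger gap in Corollary 4.5 contains an extra logarithm that may be removable. Finally, the correction stores all previous cuts and solves a growing convex program, so it is suited to problems with expensive subproblems. It remains open whether a correction with limited memory can achieve the same rates.

## References

[1] H. Attouch, J. Bolte, P. Redont and A. Soubeyran, Alternating proximal algorithms for weakly coupled convex minimization problems. Applications to dynamical games and PDEs, *J. Convex Anal.* 15 (2008) 485–506.

[2] H. Attouch and M. Soueycatt, Augmented Lagrangian and proximal alternating direction methods of multipliers in Hilbert spaces. Applications to games, PDE's and control, *Pacific J. Optim.* 5 (2009) 17–37.

[3] A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *J. Math. Imaging Vision* 40 (2011) 120–145.

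[4] K. Crammer, M. Dredze and F. Pereira, Exact convex confidence-weighted learning, in *Advances in Neural Information Processing Systems 21*, 2008.

[5] Y. Gordon, H. König and C. Schütt, Geometric and probabilistic estimates for entropy and approximation numbers of operators, *J. Approx. Theory* 49 (1987) 219–239.

[6] C. Guzmán and A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, *J. Complexity* 31 (2015) 1–14.

[7] B.S. He and X.M. Yuan, On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method, *SIAM J. Numer. Anal.* 50 (2012) 700–709.

[8] Z. Huang, L. Khachiyan and K. Sikorski, Approximating fixed points of weakly contracting mappings, *J. Complexity* 15 (1999) 200–213.

[9] I. Karmarkar, L. O'Carroll and A. Sidford, Solving zero-sum games with fewer matrix-vector products, in *Proc. IEEE Symposium on Foundations of Computer Science*, 2025.

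[10] P. Latafat, T. Tatarenko and A. Bemporad, Correcting best responses: Decision-dependent proximal point methods for monotone games, arXiv:2612.21003, 2026.

[11] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov and D. Dvinskikh, The complexity of convex optimization with mismatched geometry, arXiv:2609.32910, 2026.

[12] R. Luo, A. Rodomanov and S.U. Stich, Efficient gradient methods for distributed saddle problems, arXiv:2605.18604, 2026.

[13] A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, *SIAM J. Optim.* 15 (2004) 229–251.

[14] A. Nemirovski, S. Onn and U.G. Rothblum, Accuracy certificates for computational problems with convex structure, *Math. Oper. Res.* 35 (2010) 52–78.

[15] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

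[16] Y. Ouyang and Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, *Math. Program.* 185 (2021) 1–35.

[17] A. Rodomanov and Yu. Nesterov, Subgradient ellipsoid method for nonsmooth convex problems, *Math. Program.* 199 (2023) 305–341.

[18] M.V. Solodov and B.F. Svaiter, A hybrid projection-proximal point algorithm, *J. Convex Anal.* 6 (1999) 59–70.

[19] S.P. Tarasov, L.G. Khachiyan and I.I. Erlikh, The method of inscribed ellipsoids, *Soviet Math. Dokl.* 37 (1988) 226–230.

[20] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.* 38 (2000) 431–446.

[21] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, in *Advances in Neural Information Processing Systems 29*, 2016.

[22] L. Xu and D. Han, A proximal alternating direction method for weakly coupled variational inequalities, *Pacific J. Optim.* 9 (2013) 155–166.

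[23] A. Zindari, P. Yazdkhasti, A. Rodomanov, T. Chavdarova and S.U. Stich, Decoupled SGDA for games with intermittent strategy communication, in *Proc. International Conference on Machine Learning*, 2025, arXiv:2501.14652.
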